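# A sharp threshold for accelerating gradient-related methods by nonmonotone line search

Claude

*Autonomous unpublished manuscript*

Nonmonotone line searches are meant to save iterations by accepting longer steps. This article determines when a choice of steplengths can improve the order of the worst-case R-linear convergence factor. The objective is a twice continuously differentiable, strongly convex function on $\mathbf R^n$, $n\ge2$, with condition number $\kappa$. The directions are arbitrary subject to the usual gradient-related conditions, which confine them to an angle $\theta\in(0,\pi/2)$ around the negative gradient.

If $\sin\theta>\cos^{n-1}\theta$, the best worst-case factor is $1-\Theta(1/\kappa)$, even for rules that know the objective and may increase it without limit. If $\sin\theta<\cos^{n-1}\theta$, the asymptotic factor $1-\Omega(\kappa^{-(n-2)/(n-1)}/\ln\kappa)$ is attainable. This improvement comes from a nonmonotone Armijo-type search that uses the Hessian and is tuned to the objective, and no monotone rule achieves it. We also decide whether the order can be improved in the case of equality.

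**Keywords:** unconstrained optimization; nonmonotone line search; gradient-related directions; relative gradient error; lower complexity bounds

**AMS Subject Classifications:** 90C30; 90C25; 65K05

## 1. Introduction

We study the problem

$$\min f(x),\quad x\in\mathbf R^n, \tag{1}$$

with a smooth objective $f$, and iterations of the form

$$x_{k+1}=x_k+\alpha_kd_k. \tag{2}$$

Write $f_k=f(x_k)$ and $g_k=\nabla f(x_k)$. The general theory of line searches leaves the origin of $d_k$ unspecified and requires only

$$g_k^Td_k\le-c_1\|g_k\|^2,\qquad \|d_k\|\le c_2\|g_k\|, \tag{3}$$

where $\|\cdot\|$ is the Euclidean norm. We call such directions *admissible*. The choice $c_1=c_2$ forces steepest descent, so we take $0<c_1<c_2$ and define $\theta\in(0,\pi/2)$ by $\cos\theta=c_1/c_2$.

An Armijo-type rule accepts $\alpha_k$ when

$$f(x_k+\alpha_kd_k)\le D_k+\sigma\alpha_kg_k^Td_k, \tag{4}$$

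with $\sigma\in(0,1/2)$. Armijo [3] has $D_k=f_k$, while Grippo et al. [8] take the largest of several recent function values. Zhang and Hager [19] and Gu and Mo [9] use averages of the form

$$D_0=f_0,\qquad D_{k+1}=\eta_kD_k+(1-\eta_k)f_{k+1},\qquad 0\le\eta_k<1. \tag{5}$$

Ahookhosh et al. [1] combine (5) with a further relaxation of (4) and with a first trial step computed from a Hessian approximation. Their aim is to save iterations through longer steps. Under (3) and bounds on the Hessian approximations, they prove R-linear convergence for strongly convex functions. The factor in their proof, however, becomes worse as the rule is relaxed.

This raises the question answered here: under (3), can any steplength rule have a better order of convergence than the monotone one? The closest earlier results are the following.

- For exact gradients, long steps do help. Chebyshev steps reduce the dependence on the condition number from $\kappa$ to $\sqrt\kappa$ on quadratics [18], and silver steps give about $\kappa^{0.79}$ in general [2]. The lower bounds in [13,17] concern prescribed schedules with exact gradients.
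- For inexact directions, sharp estimates are known for particular rules, namely exact line search [6] and, in some regimes, constant steps [16]. Upper bounds for general nonmonotone rules are given in [7].
- Knyazev and Lashuk [11] show that variable preconditioning can slow the conjugate gradient method to the speed of steepest descent. Their angle is measured in the energy inner product and carries all of the ill-conditioning. Our $\theta$ is Euclidean, independent of $\kappa$, and may be small.
- Momentum methods keep their accelerated rate under relative gradient errors of order $\kappa^{-1/2}$ [12,15]. Vasin and Gasnikov [14] show that a fixed relative error rules out the exact-gradient optimal rate, using a dimension that grows with the number of iterations.

To our knowledge, no earlier result gives the optimal order over all steplength rules under (3). We work with the following assumption.

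**(H)** $f$ is twice continuously differentiable and $\mu I\preceq\nabla^2f(x)\preceq LI$ for all $x$, where $\mu>0$.

Let $\kappa=L/\mu$, let $x^*$ be the minimizer and put $f^*=f(x^*)$. The R-linear factor of a run is

$$R=\limsup_{k\to\infty}\|x_k-x^*\|^{1/k}.$$

A *steplength rule* is any way of choosing $\alpha_k\in\mathbf R$ from the whole function $f$ and from $x_0,d_0,\dots,x_k,d_k$. Its worst-case factor is the supremum of $R$ over all $f$ satisfying (H), all starting points and all admissible directions. Let $R_n(\theta,\kappa)$ be the infimum of this factor over all rules. Finally, define $\theta_n\in(0,\pi/4]$ by

$$\sin\theta_n=\cos^{n-1}\theta_n. \tag{6}$$

**THEOREM 1.1** *Let $n\ge2$, $0<\theta<\pi/2$ and $\kappa\ge3$.*

(i) *If $\theta>\theta_n$, or if $n=2$ and $\theta=\theta_2$, there is a constant $C=C(\theta)$ such that*

$$\frac{\cos^2\theta}{2\kappa}\le1-R_n(\theta,\kappa)\le\frac C\kappa.$$

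(ii) *In all other cases there is a constant $c=c(n,\theta)>0$ such that*

$$1-R_n(\theta,\kappa)\ge\frac c{\kappa^{p}\ln\kappa},\qquad 
p=\begin{cases}1-\frac1{n-1},&\text{if }\theta<\theta_n,\\[2pt] 1-\frac1{n+3},&\text{if }\theta=\theta_n,\ n\ge3.\end{cases}$$

(iii) *Fix $\eta\in[0,1)$. For all $n$ and $\theta$, a rule that keeps $f_{k+1}\le D_k$, with $\eta_k\le\eta$ in (5), has worst-case factor at least $1-C(\theta,\eta)/\kappa$. The case $\eta=0$ covers all monotone rules.*

The angles $\theta_n$ decrease to zero, with $\theta_2=45^\circ$, $\theta_3\approx38.2^\circ$ and $\theta_n\sim\sqrt{(\ln n)/n}$. Thus every fixed tolerance in the direction rules out acceleration by steplengths, in a dimension that depends only on that tolerance. This applies to Chebyshev steps, silver steps, Barzilai–Borwein steps [5], random steps and every nonmonotone strategy. Below the threshold the order can be improved, and nonmonotonicity is necessary for this.

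Equation (6) has a geometric meaning. A long step along the floor of a valley can miss its target by the fraction $\sin\theta$. The iteration must then return to the floor. During the return, each of the $n-1$ larger Hessian eigenvalues can magnify the miss by $1/\cos\theta$.

Section 2 introduces the algorithm behind part (ii), and Section 3 establishes its global convergence. Section 4 analyses its rate. Section 5 proves the lower bounds, and Section 6 concludes.

## 2. New nonmonotone line search algorithm

A constant factor in the directions can be absorbed into the steplengths. After multiplying every direction by $c_1/c_2^2$, we may assume throughout that $c_1=\cos^2\theta$ and $c_2=\cos\theta$. Put $\delta=\sin\theta$. Then (3) gives

$$\|d_k+g_k\|\le\delta\|g_k\|,\qquad \|d_k\|^2\le-g_k^Td_k,\qquad \|d_k\|\ge\cos^2\theta\,\|g_k\|. \tag{7}$$

Thus $-d_k$ is a gradient with relative error at most $\delta$. We first record how much freedom (3) leaves.

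**LEMMA 2.1** *Let $g\ne0$ be the current gradient, and let $\Pi$ be the orthogonal projector onto a subspace $U\ne\{0\}$.*

(i) *If $\|g-\Pi g\|\le\delta\|g\|$, then $U$ contains an admissible direction.*

(ii) *There is always an admissible $d$ with $\|\Pi d\|\ge\delta\|d\|$.*

*Proof* Every vector of length $c_2\|g\|$ within the angle $\theta$ of $-g$ is admissible. Let $\psi\in[0,\pi/2]$ be the angle between $-g$ and $U$. Turn $-g$ towards $U$ through $\min\{\theta,\psi\}$ and rescale it. The result is admissible, and its angle with $U$ is $\max\{\psi-\theta,0\}\le\pi/2-\theta$. This proves (ii). In case (i) we have $\psi\le\theta$, so the angle is zero. ■

The algorithm uses the reference value (5) and, as in [1], lets second-order information select the first trial step. It tries a long step only when $-d_k$ is close to the low-curvature part of the gradient.

**Algorithm 2.1** (A nonmonotone search with two initial steplengths)

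(i) **Initialization.** Choose $x_0$, $0<\rho<1$, $0<\sigma<1/2$, $0\le\eta<1$, $0<\zeta<1-\delta^2$, $0<h\le T$ and $\bar\lambda>0$. Put $D_0=f_0$ and $k=0$.

(ii) **Stopping test.** Stop if $g_k=0$.

(iii) **Direction.** Receive any admissible $d_k$. Let $P_k$ be the spectral projector of $\nabla^2f(x_k)$ for the eigenvalues not exceeding $\bar\lambda$. Call the index $k$ *clean* if

$$\|d_k+P_kg_k\|^2\le(\delta^2+\zeta)\|P_kg_k\|^2. \tag{8}$$

(iv) **Steplength.** If $k$ is clean, try $T,h,\rho h,\rho^2h,\dots$. Otherwise try $h,\rho h,\rho^2h,\dots$. Let $\alpha_k$ be the first trial that satisfies (4).

(v) **Update.** Apply (2), and apply (5) with $\eta_k=\eta$. Increase $k$ by one and return to Step (ii).

**LEMMA 2.2** *If $k$ is clean, then $\|g_k\|\le2\|P_kg_k\|/\cos^2\theta$. If $k$ is not clean, then*

$$-d_k^T(I-P_k)g_k\ge\tfrac12\zeta\|g_k\|^2.$$

*Proof* If (8) holds, then $\|d_k\|\le2\|P_kg_k\|$, and (7) gives the first claim. For the second, put $Q_k=I-P_k$ and use the identity

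$$\|d_k+P_kg_k\|^2=\|d_k+g_k\|^2-2d_k^TQ_kg_k-\|Q_kg_k\|^2.$$

When (8) fails, this identity and (7) yield

$$-2d_k^TQ_kg_k>\zeta\|P_kg_k\|^2+(1-\delta^2)\|Q_kg_k\|^2\ge\zeta\|g_k\|^2.\qquad■$$

## 3. Global convergence

A run that reaches $x^*$ has $R=0$, so in Sections 3 and 4 we consider only runs that do not. Let $A=\nabla^2f(x^*)$, with extreme eigenvalues $\lambda_{\min}$ and $\lambda_{\max}$. Put $\kappa_*=\lambda_{\max}/\lambda_{\min}\le\kappa$.

**THEOREM 3.1** *Under* (H), *Algorithm 2.1 is well defined, $f_k\le D_k$ for all $k$, and $x_k\to x^*$.*

*Proof* By (H) and (7), every $\alpha>0$ satisfies

$$f(x_k+\alpha d_k)\le f_k+\alpha\left(1-\tfrac12\alpha L\right)g_k^Td_k. \tag{9}$$

If $f_k\le D_k$, then (4) holds for all $\alpha\le1/L$. The search therefore ends with $\alpha_k\ge\underline\alpha:=\min\{h,\rho/L\}$. Since $f_{k+1}\le D_k$, formula (5) gives $f_{k+1}\le D_{k+1}$, and the argument continues by induction. Moreover,

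$$D_{k+1}\le D_k-(1-\eta)\sigma\underline\alpha\cos^2\theta\,\|g_k\|^2.$$

As $D_k\ge f^*$, we obtain $g_k\to0$, and hence $x_k\to x^*$. ■

We also need the standard estimate for exact searches.

**LEMMA 3.2** *Under* (H), *exact line search along admissible directions gives $1-R\ge\cos^2\theta/(2\kappa_*)$.*

*Proof* Take $\alpha=1/L$ in (9) and use $\|g_k\|^2\ge2\mu(f_k-f^*)$. This gives

$$f_{k+1}-f^*\le\left(1-\frac\mu L\cos^2\theta\right)(f_k-f^*),$$

so $x_k\to x^*$. In a small ball around $x^*$, the same argument applies with any $\mu'<\lambda_{\min}$ and $L'>\lambda_{\max}$. Hence $R^2\le1-\cos^2\theta/\kappa_*$. ■

## 4. Convergence rate analysis

The main difficulty is to control the damage done by inexact short steps after a long step. The next lemma bounds it independently of the duration of the return. The proof uses a time-dependent quadratic Lyapunov function, a standard device in robust control.

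Let $B\neq0$ be symmetric positive semidefinite, with distinct positive eigenvalues $\nu_1<\dots<\nu_\ell$, and put $\nu_0=0$. For $0<\beta<1$ define

$$M_B(\beta)=\prod_{j=1}^{\ell}\left(1-\beta^2+\beta^2\frac{\nu_{j-1}}{\nu_j}\right)^{-1/2}\le(1-\beta^2)^{-\ell/2}. \tag{10}$$

**LEMMA 4.1** *Suppose that a Lipschitz curve $y(t)$ satisfies $\|\dot y+By\|\le\beta\|By\|$ almost everywhere on $[0,t_1]$. Then $\|y(t_1)\|\le M_B(\beta)\|y(0)\|$.*

*Proof* For $\tau\ge1/\nu_\ell$, let $\nu(\tau)$ be the smallest eigenvalue of $B$ that is at least $1/\tau$. Define a continuous increasing function $\tau(t)$, $t\ge0$, by the piecewise linear equation

$$\tau(0)=1/\nu_\ell,\qquad \dot\tau=\beta^2+(1-\beta^2)\nu(\tau)\tau.$$

Choose orthonormal coordinates in which $B=\operatorname{diag}(b_1,\dots,b_n)$, and put

$$w_i=\max\{1,b_i\tau\},\qquad W=\sum_iw_iy_i^2,\qquad e=\dot y+By.$$

Young's inequality and the hypothesis give

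$$2\sum_iw_iy_ie_i\le\frac{\beta^2}\tau\sum_iw_i^2y_i^2+\frac\tau{\beta^2}\|e\|^2\le\sum_i\left(\frac{\beta^2w_i^2}\tau+\tau b_i^2\right)y_i^2.$$

Therefore, almost everywhere,

$$\dot W\le\sum_i\left[\dot w_i-2b_iw_i+\frac{\beta^2w_i^2}\tau+\tau b_i^2\right]y_i^2.$$

If $b_i\tau<1$, the bracket equals $\beta^2/\tau-b_i(2-b_i\tau)$, which is at most $\beta^2w_i/\tau$. If $b_i\tau>1$, then $b_i\ge\nu(\tau)$, and the bracket equals

$$b_i\dot\tau-(1-\beta^2)b_i^2\tau\le\beta^2b_i=\beta^2w_i/\tau.$$

Equality $b_i\tau=1$ occurs at only finitely many times. Thus $\dot W\le(\beta^2/\tau)W$ almost everywhere. With $1/\nu_0=\infty$, we have

$$\int_0^\infty\frac{\beta^2}{\tau}\,dt=\sum_{j=1}^\ell\int_{1/\nu_j}^{1/\nu_{j-1}}\frac{\beta^2\,d\tau}{\tau\,(\beta^2+(1-\beta^2)\nu_j\tau)}=-\sum_{j=1}^\ell\ln\left(1-\beta^2+\beta^2\frac{\nu_{j-1}}{\nu_j}\right).$$

It follows that $W(t_1)\le M_B(\beta)^2W(0)$. Since $W(0)=\|y(0)\|^2$ and $W\ge\|y\|^2$, the lemma is proved. ■

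**COROLLARY 4.2** *Let $h>0$, and let the matrices $E_j$ satisfy $\|E_j\|+4h\|B\|\le\beta$. Then every finite product of matrices $I-h(I+E_j)B$ has norm at most $M_B(\beta)$.*

*Proof* Put $\epsilon=2h\|B\|$. For one factor and a vector $y$, let $v=(I+E_j)By$ and $y(t)=y-tv$ for $0\le t\le h$. Then $\|By(t)-By\|\le\epsilon\|By\|$, and so

$$\|v-By(t)\|\le(\beta-\epsilon)\|By\|\le\beta(1-\epsilon)\|By\|\le\beta\|By(t)\|.$$

Join these segments and apply Lemma 4.1. ■

We now choose the parameters. Translate so that $x^*=0$, and suppose that $\kappa_*\ge3$. Let $\lambda_-<\lambda_+$ be consecutive distinct eigenvalues of $A$, and put $\Gamma=\lambda_+/\lambda_-$. Let $P$ be the spectral projector of $A$ for the eigenvalues up to $\lambda_-$, and put $Q=I-P$ and $B=QA$.

Suppose that $\zeta>0$ satisfies

$$\beta:=\sqrt{\delta^2+2\zeta}<1,\qquad \beta M_B(\beta)\le1-\zeta, \tag{11}$$

and that, with $K=3/\cos^2\theta$,

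$$\Gamma\ge\frac{72K^2\ln\kappa_*}{\delta\zeta^3}. \tag{12}$$

In Algorithm 2.1 take

$$h=\frac\zeta{4\lambda_{\max}},\qquad T=\frac\zeta{8\lambda_-},\qquad \bar\lambda=\sqrt{\lambda_-\lambda_+}. \tag{13}$$

Note that $T\ge h$ by (12). For the analysis, define

$$F_-(x)=\tfrac12x^TPAx,\qquad F_+(x)=\tfrac12x^TBx,\qquad F=F_-+F_+,\qquad a_k=PAx_k.$$

**LEMMA 4.3** *Under* (H) *and* (11)–(13), *every run has an index $k_0$ such that the following hold for $k\ge k_0$.*

(a) *$d_k=-(I+E_k)Ax_k$ with $\|E_k\|\le\beta-\zeta$.*

(b) *$\alpha_k\in\{h,T\}$, and $F(x_k+hd_k)\le(1-h\lambda_{\min}\cos^2\theta)F(x_k)$.*

(c) *If $k$ is clean, then $\|Ax_k\|\le K\|a_k\|$ and $\|d_k+a_k\|\le\beta\|a_k\|$.*

(d) *If $k$ is not clean, then $\alpha_k=h$ and $F_+(x_{k+1})\le F_+(x_k)-\frac15h\zeta\|Ax_k\|^2$.*

*Proof* By Theorem 3.1, $x_k\to0$. Hence $P_k\to P$, and

$$g_k=Ax_k+o(\|Ax_k\|),\qquad P_kg_k=a_k+o(\|Ax_k\|). \tag{14}$$

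Since $\beta-\delta=2\zeta/(\beta+\delta)>\zeta$, relations (7) and (14) eventually give $\|d_k+Ax_k\|\le(\beta-\zeta)\|Ax_k\|$. This proves (a), with $E_k$ of rank at most one.

Near the minimizer, (9) holds for $\alpha=h$ with $2\lambda_{\max}$ in place of $L$. As $h\lambda_{\max}\le1/4$, the trial $h$ satisfies (4). By (3) and (14),

$$F(x_k+hd_k)\le F(x_k)-h\left(\tfrac78\cos^2\theta-o(1)\right)\|Ax_k\|^2.$$

Together with $\|Ax_k\|^2\ge2\lambda_{\min}F(x_k)$, this proves (b).

For clean $k$, Lemma 2.2 and (14) give the first inequality in (c). The errors in (14) are then $o(\|a_k\|)$, so (8) gives the second.

For large indices that are not clean, Lemma 2.2 and (14) give $-d_k^TBx_k\ge\frac13\zeta\|Ax_k\|^2$. Also $\|d_k\|\le\|Ax_k\|$ eventually. Thus $F_+$ decreases by at least $h(\zeta/3-\zeta/8)\|Ax_k\|^2$, which proves (d). ■

Put

$$N=\frac{6\ln\kappa_*}{h\zeta\lambda_+},\qquad \omega=\frac{\zeta T\lambda_{\min}}{4K^2N}=\frac{\zeta^4\,\Gamma}{768K^2\kappa_*\ln\kappa_*}. \tag{15}$$

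**LEMMA 4.4** *Under the same assumptions, let $k\ge k_0$ be clean with $\alpha_k=T$. Then the next clean index $k'$ exists, $k'\le k+N$, and $F(x_{k'})\le e^{-\omega N}F(x_k)$.*

*Proof* Write $G=\|a_k\|>0$ and $M=M_B(\beta)$. By (11), $M\le1/\delta$. Let $z=Px_k-Ta_k$ be the target of the long step, and put $y_j=x_j-z$. Since $y_{k+1}=Qx_k+T(d_k+a_k)$, Lemma 4.3(c) gives

$$\|y_{k+1}\|\le\beta TG+KG/\lambda_+.$$

Allow $k'=\infty$ for the moment. We claim that

$$\|y_j\|\le(1-\zeta/2)TG\qquad\text{for }k<j\le\min\{k',k+N\}. \tag{16}$$

Whenever this bound holds at $j$, the vector $P(x_j-x_k)=Py_j-Ta_k$ has norm at most $2TG$. Consequently $\|a_j-a_k\|\le2\lambda_-TG\le G/2$, and

$$G/2\le\|a_j\|\le3G/2. \tag{17}$$

For $k<i<k'$, Lemma 4.3 and $Bz=0$ give

$$y_{i+1}=\big(I-h(I+E_i)B\big)y_i-h(I+E_i)a_i.$$

Corollary 4.2 applies because $4h\|B\|=\zeta$. If (16) holds at the indices before $j$, unrolling this recursion and using (17) gives

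$$\|y_j\|\le M\left(\beta T+\frac K{\lambda_+}+3hN\right)G\le(1-\zeta)TG+\frac{(K+18)\ln\kappa_*}{\delta\zeta\lambda_+}\,G.$$

By (12) and $K\ge3$, the last term is at most $\zeta TG/2$. This proves (16) by induction.

Next suppose that $k'>k+N$, and put $\Psi_j=F_+(x_j)+G^2/(8\lambda_+)$. For $k<j\le k+N$, inequality (17) gives

$$\|Ax_j\|^2=\|Bx_j\|^2+\|a_j\|^2\ge2\lambda_+\Psi_j.$$

By Lemma 4.3(d), $\Psi_{j+1}\le(1-\frac25h\zeta\lambda_+)\Psi_j$. Since $N\ge24$, we have $\lfloor N\rfloor\ge5N/6$, and therefore

$$\Psi_{k+1+\lfloor N\rfloor}\le\kappa_*^{-2}\Psi_{k+1}.$$

On the other hand, (16) gives $F_+(x_{k+1})\le\frac12\lambda_{\max}T^2G^2$. Hence

$$\Psi_{k+1}\le\left(1+\frac{\kappa_*^2}{16}\right)\frac{G^2}{8\lambda_+}<\kappa_*^2\,\frac{G^2}{8\lambda_+}.$$

The last two displays contradict $F_+\ge0$. Thus $k'\le k+N$.

Finally, (16) at $j=k'$ gives

$$F_-(x_{k'})\le F_-(x_k)-TG^2+G\|y_{k'}\|+2\lambda_-T^2G^2\le F_-(x_k)-\tfrac14\zeta TG^2.$$

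Since $k'$ is clean, Lemma 4.3(c), (17) and (12) give

$$F_+(x_{k'})\le\frac{\|Ax_{k'}\|^2}{2\lambda_+}\le\frac{9K^2G^2}{8\lambda_+}\le\tfrac18\zeta TG^2.$$

Adding these inequalities and using $G^2\ge2\lambda_{\min}F(x_k)/K^2$, we obtain $F(x_{k'})\le(1-\omega N)F(x_k)$. ■

**THEOREM 4.5** *Assume* (H), *$\kappa_*\ge3$ and* (11)–(13). *Put $\omega'=\min\{\omega,h\lambda_{\min}\cos^2\theta\}$ and choose $e^{-\omega'}<\eta<1$. Then Algorithm 2.1 has $R\le e^{-\omega/2}$ for every starting point and all admissible directions.*

*Proof* Call the iterations from $k$ to $k'$ in Lemma 4.4 a cycle. After $k_0$, the run splits into cycles and single steps with steplength $h$. A cycle has at most $N$ iterations, and $\|x_{j+1}\|\le(1+TL)\|x_j\|$ for all $j$. Lemmas 4.3(b) and 4.4 therefore give $F(x_k)=O(e^{-\omega'k})$. It follows that

$$f(x_k+Td_k)-f^*-\sigma Tg_k^Td_k=O(\|x_k\|^2)=o(\eta^k).$$

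By (5), however, $D_k-f^*\ge\eta^k(f_0-f^*)$. So there is $k_1\ge k_0$ beyond which every clean index accepts $T$.

If some index beyond $k_1$ is clean, the rest of the run consists of consecutive cycles. Then $F(x_k)=O(e^{-\omega k})$, as required.

Otherwise, Lemma 4.3(d) gives, for all large $k$,

$$F_+(x_{k+1})\le\left(1-\tfrac25h\zeta\lambda_+\right)F_+(x_k),\qquad \|Ax_k\|^2\le\frac{5F_+(x_k)}{h\zeta}.$$

Since $\frac25h\zeta\lambda_+\ge\zeta^2\Gamma/(10\kappa_*)\ge\omega$, the conclusion holds in this case too. ■

*Proof of Theorem 1.1(ii)* The rule may depend on $f$. If $\kappa_*<3$, Lemma 3.2 suffices, so let $\kappa_*\ge3$. Whenever a spectral gap and a number $\zeta$ satisfy (11), some rule achieves

$$1-R\ge c(\theta)\,\frac{\zeta^4\,\Gamma}{\kappa_*\ln\kappa_*}. \tag{18}$$

Indeed, we use Theorem 4.5 if (12) holds and Lemma 3.2 if it fails. As $\kappa_*\le\kappa$, it remains to find a gap and a number $\zeta$ satisfying (11) with $\zeta^4\Gamma\ge c(n,\theta)\kappa_*^{1-p}$.

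Let $\theta<\theta_n$. Then $\delta(1-\delta^2)^{-(n-1)/2}<1$. Since $B$ has rank at most $n-1$, inequality (10) shows that (11) holds for every gap, with some $\zeta=\zeta(n,\theta)$. The largest gap has $\Gamma\ge\kappa_*^{1/(n-1)}$, which settles this case.

Now let $\theta=\theta_n$ and $n\ge3$. List the eigenvalues of $A$ as $\lambda_1\le\dots\le\lambda_n$, and put $t=\kappa_*^{1/(n+3)}$. If $\lambda_{i+1}\ge t\lambda_i$ for some $i\ge2$, use that gap. Then $B$ has rank at most $n-2$, and $\delta(1-\delta^2)^{-(n-2)/2}=\cos\theta<1$. A constant $\zeta$ again satisfies (11), and $\Gamma\ge t$.

Otherwise use the lowest gap, for which $\Gamma=\lambda_2/\lambda_1\ge\kappa_*/t^{n-2}=t^5$. For $\delta\le\beta<1$,

$$M_B(\beta)^{-2}=(1-\beta^2)\prod_{i=3}^n\left(1-\beta^2+\beta^2\frac{\lambda_{i-1}}{\lambda_i}\right)\ge(1-\beta^2)^{n-1}\left(1+\frac{\delta^2}t\right).$$

By (6), $\beta(1-\beta^2)^{-(n-1)/2}=1+O(\zeta)$ for $\beta^2=\delta^2+2\zeta$ and small $\zeta$, with a constant depending only on $n$. Hence (11) holds with $\zeta=c'/t$ for a small $c'=c'(n)>0$. Then $\zeta^4\Gamma\ge c'^4t$. ■

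## 5. Lower bounds for arbitrary steplength rules

To defeat every rule, we construct a seminorm that can hardly decrease anywhere on the search line. Proving rate bounds with an adapted norm is classical for switched linear systems [4]. Widely separated eigenvalues were used by Gupta et al. [10] to produce long gradient paths. Here they let the direction errors undo the progress of a long step.

Fix $2\le m\le n$ and $0<q\le1/5$. Put $\ell=m-1$ and $\phi=\theta_m$. In this section, let $A$ be a symmetric positive definite matrix having orthonormal eigenvectors $u_0,\dots,u_\ell$ whose eigenvalues satisfy

$$\lambda_{j+1}\ge\lambda_j/q^2\quad(1\le j<\ell),\qquad \chi:=\frac{4\lambda_0}{q\lambda_1}<1. \tag{19}$$

Its other eigenvalues are unrestricted. Define $w_0=1$ and $w_j=\sin\phi/\cos^j\phi$ for $1\le j\le\ell$. By (6) and induction,

$$w_j\le1,\qquad \sum_{i=0}^jw_i^2=\frac1{\cos^{2j}\phi}=\frac{w_j^2}{\sin^2\phi}\qquad(1\le j\le\ell). \tag{20}$$

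For $x\in\mathbf R^n$, write $\xi_i=u_i^Tx$ and set

$$V_j(x)=\sum_{i=1}^j(1+q^{j-i+1})w_i|\xi_i|,\qquad V(x)=\max_{1\le j\le\ell}V_j(x),\qquad \Phi(x)=|\xi_0|+V(x).$$

**LEMMA 5.1** *For every $x$ there is a vector $s$ with $\|s\|\ge1$ such that*

(a) *$s^Tz\le\Phi(z)$ for all $z\in\mathbf R^n$;*

(b) *$s^Tx\ge(1-\chi)\Phi(x)$;*

(c) *$|s^TAx|\le(1+4q)\sin\phi\,\|s\|\|Ax\|$.*

*Proof* We distinguish two cases.

*Case 1: $\lambda_0|\xi_0|\le q\sin\phi\,\|Ax\|$.* Choose $j$ with $V_j(x)=V(x)$, and signs $\varepsilon_i\in\{-1,1\}$ with $\varepsilon_i\xi_i=|\xi_i|$. Put

$$s=\varepsilon_0u_0+\sum_{i=1}^j(1+q^{j-i+1})w_i\varepsilon_iu_i.$$

Then (a) holds and $s^Tx=\Phi(x)$. By (20), $\|s\|\ge w_j/\sin\phi\ge1$.

The inequality $V_j(x)\ge V_{j-1}(x)$, with $V_0=0$, reads

$$(1-q)\sum_{1\le i<j}q^{j-i}w_i|\xi_i|\le(1+q)w_j|\xi_j|.$$

For $1\le i<j$, condition (19) gives $\lambda_i\le q^{j-i+1}\lambda_j$. Therefore

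$$\sum_{1\le i<j}w_i\lambda_i|\xi_i|\le\frac{q(1+q)}{1-q}\,w_j\lambda_j|\xi_j|.$$

Since $(1+q)(1+q^2)/(1-q)\le1+3q$ for $q\le1/5$, we obtain

$$|s^TAx|\le\lambda_0|\xi_0|+(1+3q)w_j\lambda_j|\xi_j|\le\big(q\sin\phi+(1+3q)w_j\big)\|Ax\|.$$

The lower bounds on $\|s\|$ now give (c).

*Case 2: $\lambda_0|\xi_0|>q\sin\phi\,\|Ax\|$.* Put $s=\sum_{i=0}^\ell\varepsilon_iw_iu_i$, with $\varepsilon_0=\operatorname{sign}\xi_0$. Choose the other signs successively so that the product of $\varepsilon_iw_i\lambda_i\xi_i$ with the sum of the preceding terms is nonpositive. Then

$$(s^TAx)^2\le\sum_{i=0}^\ell w_i^2\lambda_i^2\xi_i^2\le\|Ax\|^2.$$

By (6) and (20), $\|s\|=1/\sin\phi$, so (c) holds. Comparison with $V_\ell$ gives (a).

For (b), note that $\phi\le\pi/4$ implies $w_i\le2^{i/2}\sin\phi$. Also $|\xi_i|\le q^{2(i-1)}\|Ax\|/\lambda_1$ for $i\ge1$. Hence

$$V(x)\le\frac{\sqrt2\,(1+q)}{1-\sqrt2\,q^2}\cdot\frac{\sin\phi\,\|Ax\|}{\lambda_1}\le\frac{2\lambda_0|\xi_0|}{q\lambda_1}\le\frac\chi2\,\Phi(x).$$

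Thus $s^Tx\ge|\xi_0|-V(x)=\Phi(x)-2V(x)\ge(1-\chi)\Phi(x)$. ■

The next theorem applies to each individual function whose Hessian at the minimizer satisfies (19).

**THEOREM 5.2** *Suppose that* (H) *holds, $A=\nabla^2f(x^*)$ satisfies* (19), *and $(1+4q)\sin\theta_m<\sin\theta$.*

(i) *There are admissible directions $d(x)$, depending only on the current point, such that every $x_0\ne x^*$ and every real sequence $\{\alpha_k\}$ give*

$$\liminf_{k\to\infty}\|x_k-x^*\|^{1/k}\ge1-\chi.$$

(ii) *If $f$ is quadratic, there are admissible directions $d(x)$ such that $x_0=x^*+u_0$ and every real sequence $\{\alpha_k\}$ give*

$$f_k-f^*\ge\tfrac9{10}(1-\chi)^{2k}(f_0-f^*)\qquad\text{for all }k\ge0.$$

*Proof* Let $x^*=0$. We start with (ii), where the gradient is $Ax$. For $x\ne0$, take $s$ from Lemma 5.1. By part (c) of that lemma and Lemma 2.1(i), there is an admissible $d(x)$ orthogonal to $s$. For every real $\alpha$,

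$$\Phi(x+\alpha d(x))\ge s^T(x+\alpha d(x))=s^Tx\ge(1-\chi)\Phi(x). \tag{21}$$

Since $\Phi(u_0)=1$, we have $\Phi(x_k)\ge(1-\chi)^k$. Moreover, $\lambda_0/\lambda_1<1/20$, so the Cauchy–Schwarz inequality gives

$$\Phi(x)^2\le\left(\frac1{\lambda_0}+\frac{(1+q)^2}{(1-q^2)\lambda_1}\right)x^TAx\le\frac{10}{9\lambda_0}\,x^TAx.$$

As $x_0^TAx_0=\lambda_0$, this proves (ii).

For (i), use the norm $\Phi_\epsilon=\Phi+\epsilon\|\cdot\|$ and replace $s$ by $s'=s+\epsilon x/\|x\|$. Parts (a) and (b) of Lemma 5.1 hold for $s'$ and $\Phi_\epsilon$.

Since $\|s\|\ge1$, the unit vectors along $s$ and $s'$ differ by at most $2\epsilon$. The unit vectors along $\nabla f(x)$ and $Ax$ differ by $o(1)$ as $x\to0$. We can therefore fix $\epsilon,r>0$ so that

$$|s'^T\nabla f(x)|\le\delta\|s'\|\|\nabla f(x)\|\qquad\text{for }0<\|x\|\le r.$$

At such points choose an admissible $d(x)$ orthogonal to $s'$. Then (21) holds for $\Phi_\epsilon$.

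If $\|x\|>r$, apply Lemma 2.1(ii) with $U=x^\perp$. The resulting search line stays at distance at least $\delta r$ from the origin. In both cases,

$$\Phi_\epsilon(x_{k+1})\ge\min\{(1-\chi)\Phi_\epsilon(x_k),\ \epsilon\delta r\}.$$

Thus $\Phi_\epsilon(x_k)\ge(1-\chi)^k\min\{\Phi_\epsilon(x_0),\epsilon\delta r\}$, and (i) follows. ■

**COROLLARY 5.3** *Let $\theta>\theta_n$. There is $S=S(\theta)$ with the following property. For every $\kappa>S$ there are a quadratic satisfying* (H), *a starting point $x_0\neq x^*$ and admissible directions such that all real steplengths give*

$$f_k-f^*\ge\tfrac9{10}(1-S/\kappa)^{2k}(f_0-f^*)\qquad\text{for all }k\ge0.$$

*For a given $k\ge1$, the choice $\kappa=2Sk$ yields*

$$\min_{j\le k}f_j-f^*\ge\frac{L\|x_0-x^*\|^2}{18Sk}.$$

*Proof* Let $m\ge2$ be the least integer with $\theta_m<\theta$, so that $m\le n$. Choose $0<q\le1/5$ with $(1+4q)\sin\theta_m<\sin\theta$. Take $\lambda_0=\mu$ and $\lambda_j=Lq^{2(\ell-j)}$ for $1\le j\le\ell$, and let all remaining eigenvalues equal $L$. Then $\chi=S/\kappa$ with $S=4q^{3-2m}$, and Theorem 5.2(ii) gives the first claim. The second follows from $(1-\frac1{2k})^{2k}\ge\frac14$ and $f_0-f^*=\frac\mu2\|x_0-x^*\|^2$. ■

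*Remark 1* Inequality (21) holds on the whole search line. The corollary therefore also covers random steplengths, unlimited trial evaluations, and strategies that return to an earlier iterate.

*Remark 2* The angle may tend to zero with $\kappa$. For $m=1+\lceil8\delta^{-2}\ln(2/\delta)\rceil$ we have $(1-\delta^2/4)^{(m-1)/2}\le\delta/2$, so $\sin\theta_m\le\delta/2$. If $n\ge m$, the same proof works with $q=1/5$ and $S\le25^m$. Hence relative errors $\delta=(\ln\kappa)^{-a}$, with fixed $0<a<1/2$, already force $\kappa^{1-o(1)}$ iterations to halve $f-f^*$ in such dimensions.

The planar critical case needs a separate argument.

**LEMMA 5.4** *If $n=2$, $\theta=\pi/4$ and $\kappa\ge3$, then $R_2(\theta,\kappa)\ge1-2/\kappa$.*

*Proof* Let $f(x)=\frac12x^T\operatorname{diag}(\mu,L)x$. By reflecting coordinates, it suffices to define the direction at points $x\neq0$ with nonnegative entries. Write the gradient as $(a,b)^T$ and put

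$$d=-\tfrac12(a-b,\ a+b)^T,\qquad s=\left(1,\ \frac{b-a}{a+b}\right)^T.$$

Then $d$ is admissible, $s^Td=0$ and $\|s\|_\infty=1$. For every real $\alpha$,

$$\|x+\alpha d\|_1\ge s^Tx=\|x\|_1-\frac{2ab}{L(a+b)}\ge\left(1-\frac2\kappa\right)\|x\|_1.\qquad■$$

It remains to show that a fixed averaging parameter cannot improve the order, even below the threshold.

**THEOREM 5.5** *Let $n\ge2$, $0<\theta<\pi/2$ and $0\le\eta<1$, and let $\kappa$ be sufficiently large in terms of $\theta$ and $\eta$. Take $f(x)=\frac12x^T\operatorname{diag}(\mu,L,\dots,L)x$ and $x_0=e_1$. There are admissible directions such that all steplengths with $f_{k+1}\le D_k$, where $\eta_k\le\eta$ in* (5), *give*

$$\|x_k\|\ge\exp\left(-\frac{24k}{(1-\eta)\delta^3\kappa}\right).$$

*Proof* Put $\xi_k=e_1^Tx_k$, $\varphi_k=\frac12\mu\xi_k^2$ and $D_{-1}=D_0$. From (5),

$$\varphi_k\le f_k\le D_k\le\eta D_{k-1}+(1-\eta)f_k\le D_{k-1}. \tag{22}$$

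If $\mu|\xi_k|\le\delta\|g_k\|$, Lemma 2.1(i) gives an admissible direction orthogonal to $e_1$. Then $\varphi_{k+1}=\varphi_k$.

Otherwise call $k$ active, and choose $d_k$ by Lemma 2.1(ii) with $U=e_1^\perp$. With $t=\|x_{k+1}-x_k\|$, we have

$$D_k\ge f_{k+1}\ge f_k-t\|g_k\|+\tfrac12L\delta^2t^2.$$

Put $\epsilon_k=t/|\xi_k|$ and $r_k=(D_k-f_k)/\varphi_k$. Dividing by $\varphi_k$ gives $\kappa\delta^2\epsilon_k^2-2\epsilon_k/\delta\le r_k$. Thus

$$\epsilon_k\le\frac2{\delta^3\kappa}+\sqrt{\frac{r_k}{\delta^2\kappa}}. \tag{23}$$

We claim that $D_{k-1}\le2\varphi_k$ for all $k$. This holds at $k=0$ and is preserved by inactive iterations. Suppose that it holds at an active $k$. Then $r_k\le1$, so $\epsilon_k\le3/(\delta^3\sqrt\kappa)$. Also,

$$f_k\le\varphi_k+\frac{\|g_k\|^2}{2L}\le\left(1+\frac1{\delta^2\kappa}\right)\varphi_k.$$

For large $\kappa$ we therefore have $\epsilon_k\le1/2$ and, by (22),

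$$D_k\le\left(1+\eta+\frac1{\delta^2\kappa}\right)\varphi_k\le2(1-\epsilon_k)^2\varphi_k\le2\varphi_{k+1}.$$

This proves the claim and shows that $\varphi_k>0$ throughout.

Put $\Lambda_k=\ln(D_{k-1}/D_k)\ge0$. By (22), $(1-\eta)(D_k-f_k)\le D_{k-1}-D_k$. The claim then gives $r_k\le2\Lambda_k/(1-\eta)$. At active indices, (23) and the arithmetic–geometric mean inequality yield

$$\ln\frac{\varphi_k}{\varphi_{k+1}}\le4\epsilon_k\le\frac{24}{(1-\eta)\delta^3\kappa}+\frac{\Lambda_k}2.$$

The resulting bound on the logarithm also holds at inactive indices. Since $D_0=\varphi_0$ and $D_{k-1}\ge\varphi_k$, we have $\sum_{j<k}\Lambda_j\le\ln(\varphi_0/\varphi_k)$. Summation gives

$$\ln\frac{\varphi_0}{\varphi_k}\le\frac{48k}{(1-\eta)\delta^3\kappa},$$

and the assertion follows from $\|x_k\|\ge|\xi_k|$. ■

*Proof of Theorem 1.1(i) and (iii)* The left inequality in (i) follows from Lemma 3.2. The right one follows from Corollary 5.3 and Lemma 5.4. Part (iii) follows from Theorem 5.5. Bounded values of $\kappa$ are covered by enlarging the constants. ■

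## 6. Conclusions

For $n\ge2$, under (H) and the direction assumption (3), steplengths can improve the order of the worst-case R-linear factor exactly when $\theta\le\theta_n$, with the single exception $n=2$, $\theta=\pi/4$. Above this threshold, a monotone search is optimal up to a constant depending on $\theta$. Below it, an averaged nonmonotone search gains a power of $\kappa$, and its averaging parameter must be allowed to approach one as $\kappa$ grows.

The lower bounds are worst-case statements over admissible directions. They do not restrict a particular formula such as BFGS, and they leave room for large constant gains when $\theta$ is small. They show that, in high dimension, a proof of a better order must use more about the directions than (3).

The positive result is asymptotic. Algorithm 2.1 uses Hessian information and serves to prove that the threshold is sharp; no practical advantage is claimed for it. We have not determined the best exponent of $\kappa$ at or below the threshold for $n\ge3$, or the best constant $S(\theta)$ above it.
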